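\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{center}
{\LARGE\bf A maximal inequality and strong laws under\\[4pt]
variance bounds on initial or long blocks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
Let $\{X_n,\,n\ge1\}$ be stochastically dominated by a random variable with finite $p$th moment, $1\le p<2$. The Marcinkiewicz--Zygmund strong law is known to hold if $\V(\sum\varphi(X_j))\le K\sum\E\varphi(X_j)^2$ for all nondecreasing $\varphi$ and all blocks of consecutive indices. We prove that the initial blocks $\{1,\dots,n\}$ alone suffice if and only if $p<3/2$. More generally, when the inequality is assumed only on blocks with prescribed endpoints and minimal length, we give a necessary and sufficient condition for the strong law to hold throughout the class. It applies to every nondegenerate integrable law and all norming constants with $b_n/n$ nonincreasing and $b_n/n^{\gamma}$ nondecreasing for some $\gamma>1/2$.
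\end{abstract}

\section{Introduction}

The theorem of Kolmogorov, Marcinkiewicz and Zygmund states that if $\{X_n,\,n\ge1\}$ are independent copies of a random variable $X$ with $\E|X|^p<\infty$, $1\le p<2$, then
\begin{equation}\label{MZ}
\frac{1}{n^{1/p}}\sum_{j=1}^n(X_j-\E X_j)\overset{\text{a.s.}}{\longrightarrow}0 .
\end{equation}
Pairwise independence is enough for this Strong Law of Large Numbers (SLLN), by Etemadi \cite{Etemadi} for $p=1$ and by Rio \cite{Rio} in general (see also \cite{Thanh20}). Using Rio's method, Lita da Silva \cite[Subsection 3.1]{Lita} proved \eqref{MZ} for every sequence which is stochastically dominated by $X$ and satisfies
\begin{equation}\label{var}
\V\Bigg(\sum_{j=m+1}^{n}\varphi(X_j)\Bigg)\le K\sum_{j=m+1}^{n}\E\,\varphi(X_j)^2
\end{equation}
for all $0\le m<n$ and all nondecreasing $\varphi$. (In \cite{Lita} the condition is written as an equivalent bound on the sum of the covariances.) Hypotheses of the same kind, imposed on all blocks or on all finite sets of indices, are used by Th\`anh \cite{Thanh22,Thanh24}.

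Etemadi's argument needs \eqref{var} only for $m=0$, whereas Rio's uses blocks of all scales and positions. This paper asks which blocks are really needed. If \eqref{var} is assumed only for $m=0$, the answer changes at $p=3/2$. For $1\le p<3/2$, stochastic domination by $X$ with $\E|X|^p<\infty$ still implies \eqref{MZ}, even if $n$ only runs through the cubes. For $3/2\le p<2$ there are identically distributed counterexamples with any prescribed nondegenerate integrable law. In these examples, for every square integrable $\varphi$ and every $n$, the variance of $\sum_{j\le n}\varphi(X_j)$ is within a factor $1\pm\delta$ of its value under independence.

Both facts are cases of one criterion (Theorems \ref{suff} and \ref{nec}). Assume \eqref{var} only when $m,n$ belong to a set $\{0=n_0<n_1<\cdots\}$ and $n-m\ge\ell_n$, where $\ell_n$ is nondecreasing and $1\le\ell_n\le n$. Let $X$ be integrable and nondegenerate, and let $b_n$ satisfy the regularity condition \eqref{reg}. Then the SLLN with norming $b_n$ holds for all such sequences dominated by $X$ if and only if
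\[
\sum_{n=1}^\infty\PP\{|X|>b_n\}<\infty,\quad
\sum_{n=1}^\infty\frac{\ell_n}{b_n^3}\left(\int_0^{b_n}\PP\{|X|>t\}^{2/3}\dd t\right)^{3}<\infty,\quad
n_{i+1}-n_i=o(b_{n_i}).
\]
For instance, at $p=3/2$ the blocks of length at least $n/(\log n)^a$ suffice for \eqref{MZ}, for all $X$ with $\E|X|^{3/2}<\infty$, exactly when $a\ge2$. The tool is a maximal inequality (Theorem \ref{max}). For initial blocks, its first moment form is sharp up to absolute constants for every integrable law with median zero (Theorem \ref{sharp}).

For \emph{bounded} variables, upper bounds with the exponent $2/3$ are known. They come from the subsequence method of Davenport, Erd\H{o}s and LeVeque \cite{DEL} (see also \cite{Lyons}). By Cohen, Jones and Lin \cite{CJL}, centred partial sums with variance $O(n)$ are almost surely $o(n^{2/3+\varepsilon})$ if the summands are uniformly bounded, and $o(n^{3/4+\varepsilon})$ if they have bounded second moments. For nonnegative summands with second moment bounds on \emph{all} blocks, the exact norming constants were found by Lee \cite{Lee}. These results do not cover infinite variances. To our knowledge the threshold $3/2$ under the optimal moment condition, the criterion above and the matching examples are new. In the proofs, interpolation by monotonicity is taken from \cite{Etemadi}, and the use of a different grid for each level of truncation from \cite{Rio}. Hiding a large partial sum at a uniformly distributed place goes back to Menshov \cite{Menshov}.

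We write $S_0=0$ and $S_k=\sum_{j\le k}(X_j-\E X_j)$. The symbols $\wedge$, $\vee$ and $I_A$ stand for minimum, maximum and indicator, and $\mathscr{L}_p$ is the space of random variables with finite $p$th moment. For $K\ge1$, the block $(m,n]=\{m+1,\dots,n\}$ is called \emph{$K$-admissible} if \eqref{var} holds for every bounded nondecreasing $\varphi$. A sequence is \emph{stochastically dominated} by $X$ if $\sup_n\PP\{|X_n|>t\}\le C\,\PP\{|X|>t\}$ for some $C$ and all $t>0$. Given $X$, we put
\[
\pi(t)=\PP\{|X|>t\},\qquad \Lambda(b)=\int_0^b\pi(t)^{2/3}\dd t .
\]
The letter $C$ denotes positive constants which may change from line to line. They are absolute in Section 2. In Section 3 they may depend on the data of the statement being proved, but not on the running indices.

\section{Maximal inequality}

We shall use the Rademacher--Menshov inequality in the following form \cite[Theorem A]{Serfling}: if $Y_0=0$ and $\E(Y_i-Y_j)^2\le\sigma^2|i-j|$ for $0\le i,j\le\nu$, then
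\begin{equation}\label{RM}
\E\max_{i\le\nu}Y_i^2\le\sigma^2\nu\,(\log_2 2\nu)^2 .
\end{equation}

\begin{theorem}\label{max}
Let $X_1,\dots,X_n\in\mathscr{L}_1$, let $T=\{0=n_0<n_1<\dots<n_d=n\}$ be a set of integers, and let $\ell\ge\max_i(n_i-n_{i-1})$ be an integer. Suppose that $(m,k]$ is $K$-admissible whenever $m<k$ belong to $T$ and either $m=0$ or $k-m\ge\ell$. Put
\[
N(t)=\sum_{j=1}^n\PP\{|X_j|>t\},\quad
W(t)=\max_J\sum_{j\in J}\PP\{|X_j|>t\},\quad
\Gamma=\max_{i}\sum_{n_{i-1}<j\le n_i}\E|X_j|,
\]
where $J$ runs through the blocks in $(0,n]$ with at most $\ell$ elements. Then, for all $x,L>0$,
\begin{align*}
&\PP\left\{\max_{k\le n}|S_k|>x+\Gamma+\int_L^\infty N(t)\dd t\right\}\\
&\quad\le N(L)+\frac{CK}{x^2}\left(\int_0^L\sqrt{N(t)}\,\log\big(e+N(t)\big)\dd t\right)^{2}
+\frac{CK}{x^3}\left(\int_0^L\big[N(t)W(t)\big]^{1/3}\dd t\right)^{3}.
\end{align*}
\end{theorem}

\begin{proof}
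For $t>0$ let
\[
M^{\pm}(t)=\max_{k\in T}\Bigg|\sum_{j\le k}\big(I_{\{\pm X_j>t\}}-\PP\{\pm X_j>t\}\big)\Bigg|,\qquad M(t)=M^+(t)+M^-(t).
\]

\emph{Step 1: a single level.} Fix $t$ and a sign, and put
\[
\xi_j=I_{\{\pm X_j>t\}},\qquad \tau_k=\sum_{j\le k}\E\xi_j,\qquad Z_k=\sum_{j\le k}\xi_j-\tau_k .
\]
Let $N_*=\tau_n$ and $W_*=\max_J\sum_{j\in J}\E\xi_j$. Thus $N_*\le N(t)$ and $W_*\le N_*\wedge W(t)$. We claim that
\begin{equation}\label{level}
\PP\{M^\pm(t)>\lambda\}\le CK\left[\frac{N_*\log^2(e+N_*)}{\lambda^2}+\frac{N_*W_*}{\lambda^3}\right],\qquad\lambda>0 .
\end{equation}
Since $\E M^\pm(t)\le2N_*$, we may assume $\lambda>1$ and $N_*>0$.

The functions $I_{(t,\infty)}$ and $-I_{(-\infty,-t)}$ are nondecreasing, so $\E(Z_k-Z_m)^2\le K(\tau_k-\tau_m)$ on every $K$-admissible block $(m,k]$. Suppose that $m<k$ are in $T$ and $k-m<\ell$. Let $m'$ be the largest element of $T$ not exceeding $(m-\ell)\vee0$. The blocks $(m',m]$ and $(m',k]$ are $K$-admissible or empty, and have at most $2\ell$ and $3\ell$ elements. As $(\sqrt2+\sqrt3)^2<10$, we obtain in all cases
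\begin{equation}\label{incr}
\E(Z_k-Z_m)^2\le10K\big(|\tau_k-\tau_m|\vee W_*\big),\qquad m,k\in T .
\end{equation}

Define $z$ on $[0,N_*]$ by $z(\tau_k)=Z_k$ for $k\in T$ and by linear interpolation elsewhere. This is consistent, because $\tau_k=\tau_m$ forces $Z_k=Z_m$ almost surely. The function $s\mapsto z(s)+s$ is nondecreasing. Consecutive nodes are at most $W_*$ apart. Hence $z(s)-z(s')$ is a convex combination, with deterministic weights, of differences $Z_k-Z_m$ for which $|\tau_k-\tau_m|\le|s-s'|+2W_*$. By \eqref{incr},
\begin{equation}\label{incr2}
\E\big(z(s)-z(s')\big)^2\le10K\big(|s-s'|+2W_*\big).
\end{equation}
Let $\nu=\lceil N_*/(W_*\vee1)\rceil$ and $D=N_*/\nu$. Then $\nu\le N_*+1$ and $W_*/2\le D\le W_*\vee1$. From \eqref{incr2} we get $\E(z(iD)-z(jD))^2\le50KD|i-j|$, and \eqref{RM} gives
\[
\E\max_{i\le\nu}z(iD)^2\le50KN_*\log_2^2(2N_*+2).
\]
Next let $r=\lceil3D/\lambda\rceil$, so that $r\le4+3W_*/\lambda$. Consider the points $s_{ij}=iD+jD/r$ for $0\le i<\nu$ and $0\le j\le r$. If $s$ lies between two consecutive points $s'<s''$ of this grid, monotonicity yields
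\[
z(s')-\lambda/3\le z(s)\le z(s'')+\lambda/3 .
\]
So $M^\pm(t)>\lambda$ implies that $\max_i|z(iD)|>\lambda/3$, or that $|z(s_{ij})-z(iD)|>\lambda/3$ for one of the $\nu r$ pairs with $j\ge1$. Each of these differences has second moment at most $50KD$. Chebyshev's inequality gives
\[
\PP\{M^\pm(t)>\lambda\}\le\frac{450KN_*}{\lambda^2}\big[\log_2^2(2N_*+2)+r\big],
\]
which proves \eqref{level}.

\emph{Step 2: integration over the levels.} By \eqref{level}, $\PP\{M(t)>\lambda\}\le A(t)^2\lambda^{-2}+B(t)^3\lambda^{-3}$, where
\[
A(t)^2=CKN(t)\log^2\big(e+N(t)\big),\qquad B(t)^3=CKN(t)W(t).
\]
For any event $F$ of probability $q$, it follows that
\begin{equation}\label{restr}
\E\,M(t)I_F\le\int_0^\infty\left(q\wedge\frac{A(t)^2}{\lambda^2}+q\wedge\frac{B(t)^3}{\lambda^3}\right)\dd\lambda
=2A(t)q^{1/2}+\tfrac32B(t)q^{2/3}.
\end{equation}
Take $F=\{\int_0^LM(t)\dd t>x\}$. Integration of \eqref{restr} gives $xq\le2q^{1/2}\int_0^LA+\frac32q^{2/3}\int_0^LB$. One of the two terms on the right is at least $xq/2$, and therefore
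\begin{equation}\label{integ}
\PP\left\{\int_0^LM(t)\dd t>x\right\}\le\left(\frac4x\int_0^LA(t)\dd t\right)^2+\left(\frac3x\int_0^LB(t)\dd t\right)^3 .
\end{equation}

\emph{Step 3: conclusion.} Let $U_k^\pm=\sum_{j\le k}(X_j^\pm-\E X_j^\pm)$, where $X_j^\pm=(\pm X_j)\vee0$. Since $X_j^\pm\ge0$, for $n_{i-1}\le k\le n_i$ we have
\[
|U_k^\pm|\le|U^\pm_{n_{i-1}}|\vee|U^\pm_{n_i}|+\sum_{n_{i-1}<j\le n_i}\E X_j^\pm .
\]
Outside an event of probability at most $N(L)$, all $|X_j|$ are at most $L$. In that case the formula $X_j^\pm=\int_0^\infty I_{\{\pm X_j>t\}}\dd t$ shows that
\[
\max_{k\le n}|S_k|\le\Gamma+\max_{k\in T}|U_k^+|+\max_{k\in T}|U_k^-|\le\Gamma+\int_0^LM(t)\dd t+\int_L^\infty N(t)\dd t .
\]
The theorem now follows from \eqref{integ}.
\end{proof}

When all initial blocks are admissible, the first moment bound is particularly simple.

\begin{corollary}\label{mean}
If $X_1,\dots,X_n\in\mathscr{L}_1$ and $(0,k]$ is $K$-admissible for every $k\le n$, then
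\[
\E\max_{k\le n}|S_k|\le C\sqrt K\int_0^\infty N(t)\wedge N(t)^{2/3}\dd t .
\]
\end{corollary}

\begin{proof}
Take $T=\{0,1,\dots,n\}$ and $\ell=n$ above. Then $W=N$ and $\max_k|S_k|\le\int_0^\infty M(t)\dd t$. We always have $\E M(t)\le2N(t)$. If $N(t)\ge1$, then \eqref{restr} with $q=1$ gives $\E M(t)\le C\sqrt K\,N(t)^{2/3}$.
\end{proof}

\subsection{Sharpness of the inequality}

All our examples are conditionally independent. Suppose that $X_1,X_2,\dots$ have the law of $X$ and are independent given a $\sigma$-field $\mathcal G$. Call a Borel function $\varphi$ \emph{normalized} if $\E\varphi(X)=0$ and $\E\varphi(X)^2=1$. For such $\varphi$, put $e_j=\E(\varphi(X_j)\mid\mathcal G)$. Then $\E\varphi(X_i)\varphi(X_j)=\E e_ie_j$ for $i\ne j$, so
\begin{equation}\label{condvar}
\V\Bigg(\sum_{j=m+1}^k\varphi(X_j)\Bigg)=(k-m)-\sum_{j=m+1}^k\E e_j^2+\E\Bigg(\sum_{j=m+1}^ke_j\Bigg)^{2}.
\end{equation}

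In the next lemma the law of $X$ is tilted one way before a random time and the opposite way after it. Tails of probability $u$ are tilted over a window of length about $wu^{-1/3}$. With this choice the contributions of all levels to the peak add up, while Hardy's inequality keeps their total cost in variance at the order of a single level.

\begin{lemma}\label{block}
Let $X\in\mathscr{L}_1$ have median $0$. Let $R\ge1$ be an integer, $w\ge1$ and $0<\theta\le1$. Let $s$ be uniform on $\{R+1,\dots,3R\}$, and let $\eta$ be independent of $s$ with $\PP\{\eta=1\}=\PP\{\eta=-1\}=\theta/2$ and $\PP\{\eta=0\}=1-\theta$. On an extension of the probability space there are $Y_1,\dots,Y_{4R}$, each with the law of $X$, with the following properties.

\smallskip
\noindent\textnormal{(i)} Given $(\eta,s)$, they are independent, and each conditional law is at most twice the law of $X$.

\smallskip
\noindent\textnormal{(ii)} $\E\big(\sum_{j=s+1}^{s+R}(Y_j-\E X)\mid\eta,s\big)=\eta h$, where $h$ is a constant with
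\[
h\ge\frac w4\int_0^\infty\pi(t)^{2/3}I_{\{\pi(t)\ge(w/R)^3\}}\dd t .
\]

\noindent\textnormal{(iii)} For normalized $\varphi$, the variables $e_j=\E(\varphi(Y_j)\mid\eta,s)$ satisfy
\[
\sum_{j=1}^{4R}e_j=0,\qquad\E e_j^2\le\theta,\qquad\max_{k\le4R}\E\Bigg(\sum_{j\le k}e_j\Bigg)^2\le\frac{24\,\theta w^3}{R}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be a nonincreasing function on $(0,1)$ which has the law of $X$ under Lebesgue measure. Then $Q\ge0$ on $(0,\frac12)$ and $Q\le0$ on $(\frac12,1)$. For $1\le i\le R$ put
\[
v_i=\tfrac12\wedge(w/i)^3,\qquad\psi_i=I_{(0,v_i)}-I_{(1-v_i,1)} .
\]
Given $(\eta,s)$, let $U_1,\dots,U_{4R}$ be independent with values in $(0,1)$. For $1\le i\le R$, let $U_{s+i}$ have density $1+\eta\psi_i$ and let $U_{s+1-i}$ have density $1-\eta\psi_i$. Let the other $U_j$ be uniform. Set $Y_j=Q(U_j)$. Since $\eta$ is symmetric, each $U_j$ is unconditionally uniform. So $Y_j$ has the law of $X$, and (i) is clear.

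The identity in (ii) holds with
\[
h=\sum_{i=1}^R\int_0^1Q\psi_i
=\sum_{i=1}^R\int_0^\infty\big(v_i\wedge\PP\{X>t\}+v_i\wedge\PP\{X<-t\}\big)\dd t
\ge\int_0^\infty\sum_{i=1}^Rv_i\wedge\pi(t)\dd t .
\]
Suppose that $\pi(t)\ge(w/R)^3$, so that $1\le w\pi(t)^{-1/3}\le R$. There are at least $w\pi(t)^{-1/3}/2$ indices $i\le w\pi(t)^{-1/3}$, and each of them has $v_i\ge\pi(t)/2$. This proves (ii).

For (iii), let $\phi=\varphi\circ Q$ and $c_i=\int_0^1\phi\psi_i$, so that $|c_i|\le1$. We have $e_{s+i}=-e_{s+1-i}=\eta c_i$ for $1\le i\le R$, and $e_j=0$ otherwise. This gives the first two assertions. It also shows that
\[
\sum_{j\le k}e_j=-\eta\,\Sigma_{|k-s|},\qquad\text{where}\quad\Sigma_a=\sum_{a<i\le R}c_i .
\]
For fixed $k$, each value of $|k-s|$ has probability at most $1/R$. It therefore remains to prove that $\sum_{a\ge0}\Sigma_a^2\le24w^3$.

Put $f(u)=|\phi(u)-\phi(1-u)|$ for $0<u<\frac12$, and $f(u)=0$ for $u\ge\frac12$. Then $\int f^2\le2$. The number of $i>a$ with $v_i>u$ is at most $wu^{-1/3}$, and it is zero unless $u<(w/(a+1))^3$. Hence
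\[
|\Sigma_a|\le w\int_0^{(w/(a+1))^3}f(u)u^{-1/3}\dd u .
\]
Comparing the sum with an integral and substituting $y=(w/x)^3$, we get
\[
\sum_{a\ge0}\Sigma_a^2\le w^2\int_0^\infty\Bigg(\int_0^{(w/x)^3}\frac{f(u)}{u^{1/3}}\dd u\Bigg)^2\dd x
=\frac{w^3}{3}\int_0^\infty y^{-4/3}\left(\int_0^y\frac{f(u)}{u^{1/3}}\dd u\right)^2\dd y .
\]
Hardy's inequality \cite[Theorem 330]{HLP} states that $\int_0^\infty y^{-4/3}(\int_0^yg)^2\dd y\le36\int_0^\infty y^{2/3}g(y)^2\dd y$ for $g\ge0$. So the last expression is at most $12w^3\int f^2\le24w^3$.
\end{proof}

\begin{theorem}\label{sharp}
Let $X\in\mathscr{L}_1$ have median $0$, and let $n\ge1$. Let $\mathcal M_n$ be the supremum of $\E\max_{k\le n}|S_k|$ over all $X_1,\dots,X_n$ with the law of $X$ for which every block $(0,k]$, $k\le n$, is $2$-admissible. Then
\[
C^{-1}\mathcal M_n\le\int_0^\infty\big(n\pi(t)\big)\wedge\big(n\pi(t)\big)^{2/3}\dd t\le C\mathcal M_n .
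\]
\end{theorem}

\begin{proof}
The first inequality is Corollary \ref{mean}. As $0$ is a median, $|\E X|\le\E|X|\le\E|X-\E X|$. For independent copies of $X$ it follows that
\[
\E\max_k|S_k|\ge\tfrac12\E\max_j|X_j-\E X|\ge\tfrac14\E\max_j|X_j|\ge\tfrac18\int_0^\infty1\wedge n\pi(t)\dd t .
\]
This bounds the part of the integral on which $n\pi(t)<16$.

For the other part we may assume $n\ge16$. Apply Lemma \ref{block} with $R=\lfloor n/8\rfloor\ge n/16$, $w=R^{2/3}$ and $\theta=1/6$. Set $X_{4R+j}=Y_j$, and fill the remaining places with independent copies of $X$. For normalized $\varphi$, the quantity $\E(\sum_{j\le k}e_j)^2$ vanishes for $k\le4R$ and is at most $4R$ otherwise. By \eqref{condvar}, all initial blocks are $2$-admissible. Since $(w/R)^3\le16/n$, Jensen's inequality and (ii) give
\[
2\,\E\max_k|S_k|\ge\theta h\ge\frac{R^{2/3}}{24}\int_0^\infty\pi(t)^{2/3}I_{\{n\pi(t)\ge16\}}\dd t .\qedhere
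\]
\end{proof}

\section{SLLN under variance bounds on long blocks}

In this section $\{b_n\}$ is a sequence of positive constants such that
\begin{equation}\label{reg}
b_n/n\ \text{ is nonincreasing},\qquad b_n/n^{\gamma}\ \text{ is nondecreasing for some }\gamma>1/2 .
\end{equation}
We also fix an infinite set of integers $T=\{0=n_0<n_1<\cdots\}$ and a nondecreasing sequence $\{\ell_n\}$ with $1\le\ell_n\le n$. A block $(m,n]$ is \emph{tested} if $m,n\in T$ and $n-m\ge\ell_n$. Let $\mathcal V(T,\ell)$ be the class of random sequences for which, with some $K$, every tested block is $K$-admissible.

The blocks $(0,n_i]$ are always tested, and for $\ell_n=n$ they are the only ones. The hypothesis of \cite{Lita} corresponds to $T=\{0,1,2,\dots\}$ and $\ell_n=1$.

\begin{theorem}\label{suff}
Let $\{b_n\}$ satisfy \eqref{reg}, and let $\{X_n,\,n\ge1\}\in\mathcal V(T,\ell)$ be stochastically dominated by $X\in\mathscr{L}_1$. If

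\medskip
\noindent\textnormal{(a)} $\displaystyle\sum_{n=1}^\infty\PP\{|X|>b_n\}<\infty$,

\medskip
\noindent\textnormal{(b)} $\displaystyle\sum_{n=1}^\infty\frac{\ell_n}{b_n^3}\left(\int_0^{b_n}\PP\{|X|>t\}^{2/3}\dd t\right)^3<\infty$,

\medskip
\noindent\textnormal{(c)} $n_{i+1}-n_i=o(b_{n_i})$ as $i\to\infty$,

\medskip
\noindent then $S_n/b_n\to0$ almost surely, and
\[
\sum_{n=1}^\infty\frac1n\,\PP\Big\{\max_{k\le n}|S_k|>\varepsilon b_n\Big\}<\infty\qquad\text{for all }\varepsilon>0 .
\]
\end{theorem}

\begin{proof}
Let $\D=\{1,2,4,\dots\}$, and put
\[
\rho_n=\frac1{b_n}\int_0^{b_n}\sqrt{n\pi(t)}\,\log\big(e+n\pi(t)\big)\dd t,\qquad
q_n=\frac{n\ell_n\Lambda(b_n)^3}{b_n^3}.
\]
The $k$th term of the series in (b) is $q_k/k$. Since $b_{2n}\le2b_n$, we have $q_n/(8n)\le q_k/k\le4q_{2n}/n$ for $n\le k\le2n$. Hence
\begin{equation}\label{cond}
\text{(b)}\quad\Longleftrightarrow\quad\sum_{n\in\D}q_n<\infty .
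\end{equation}

We first show that (a) alone implies
\begin{equation}\label{froma}
\sum_{n\in\D}n\pi(b_n)<\infty,\qquad\sum_{n\in\D}\rho_n^2<\infty,\qquad n\int_{b_n}^\infty\pi(t)\dd t=o(b_n)\quad(n\in\D).
\end{equation}
Put $u_k=2^k\pi(b_{2^k})$ for $k\ge0$. By Cauchy condensation $\sum u_k<\infty$, which is the first assertion. With the conventions $u_{-1}=\frac12$ and $b_{1/2}=0$,
\begin{equation}\label{tail}
\pi(t)\le2^{-k}u_k\qquad\text{for }b_{2^k}<t\le b_{2^{k+1}},\quad k\ge-1 .
\end{equation}
Let $n=2^m$. For $k<m$ we have $b_{2^{k+1}}\le2^{-\gamma(m-k-1)}b_n$. As $\{u_k\}$ is bounded, this gives
\[
\rho_n\le C\sum_{k=-1}^{m-1}(m-k)\,2^{-(\gamma-1/2)(m-k)}\,u_k^{1/2}.
\]
The right side is the convolution of a summable sequence with a square summable one, which proves the second assertion. For $k\ge m$ we have $b_{2^{k+1}}\le2^{k+1-m}b_n$. So $n\int_{b_n}^\infty\pi\le2b_n\sum_{k\ge m}u_k$, which proves the third.

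Now let $d_n=\max\{n_{i+1}-n_i:n_i<n\}$. By (c), $d_n=o(b_n)$, and in particular $d_n=o(n)$. For large $n\in\D$, the least element $n'\ge n$ of $T$ therefore satisfies $n'\le2n$. Apply Theorem \ref{max} to $X_1,\dots,X_{n'}$ with the set $T\cap[0,n']$ and with
\[
\ell=\lceil\ell_{2n}\rceil+d_n,\qquad L=b_n,\qquad x=\varepsilon b_n/2 .
\]
Stochastic domination gives $N(t)\le Cn\pi(t)$, $W(t)\le C(\ell_{2n}+d_n)\pi(t)$ and $\Gamma\le Cd_n$. Together with \eqref{froma}, this shows that $\Gamma+\int_L^\infty N=o(b_n)$. Thus, for large $n\in\D$,
\begin{equation}\label{dyadic}
\PP\Big\{\max_{k\le n}|S_k|>\varepsilon b_n\Big\}\le C\left[n\pi(b_n)+\rho_n^2+\frac{n\ell_{2n}\Lambda(b_n)^3}{b_n^3}+\frac{nd_n\Lambda(b_n)^3}{b_n^3}\right].
\end{equation}
The third term in the bracket is at most $4q_{2n}$. By H\"older's inequality,
\begin{equation}\label{holder}
\Lambda(b_n)^3\le\left(\int_0^{b_n}\pi(t)^{1/2}\dd t\right)^2\int_0^{b_n}\pi(t)\dd t\le\frac{b_n^2\rho_n^2}{n}\,\E|X|,
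\end{equation}
so the fourth term is at most $C\rho_n^2$. By \eqref{cond} and \eqref{froma}, the probabilities in \eqref{dyadic} are summable over $n\in\D$ for every $\varepsilon>0$. Since $b_k\ge b_n/2$ for $n/2<k\le n$, the series in the statement converges. The Borel--Cantelli lemma gives $S_n/b_n\to0$ almost surely.
\end{proof}

\begin{remark}
The proofs of Theorems \ref{max} and \ref{suff} use \eqref{var} only for indicators of half-lines. Moreover, by \eqref{holder}, assumption (b) follows from (a) whenever $\ell_n=O(b_n)$.
\end{remark}

\subsection{Necessity of assumptions (a), (b) and (c)}

None of the three assumptions can be weakened, for any nondegenerate law of $X$. This remains so under a much stronger form of \eqref{var}.

\begin{theorem}\label{nec}
Let $\{b_n\}$ satisfy \eqref{reg}, let $X\in\mathscr{L}_1$ be nondegenerate, and let $0<\delta<1$. Suppose that one of \textnormal{(a)}, \textnormal{(b)}, \textnormal{(c)} fails. Then there is a sequence $\{X_n,\,n\ge1\}$ of random variables with the law of $X$ such that
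\begin{equation}\label{near}
\Bigg|\V\Bigg(\sum_{j=m+1}^k\varphi(X_j)\Bigg)-(k-m)\V\big(\varphi(X)\big)\Bigg|\le\delta\,(k-m)\V\big(\varphi(X)\big)
\end{equation}
for every tested block $(m,k]$ and every Borel $\varphi$ with $\varphi(X)\in\mathscr{L}_2$, and such that
\[
\limsup_{n\to\infty}|S_n|/b_n>0\quad\text{almost surely}.
\]
If \textnormal{(a)} or \textnormal{(b)} fails, the sequence can be chosen so that this upper limit is almost surely infinite.
\end{theorem}

\begin{proof}
By homogeneity, it is enough to check \eqref{near} for normalized $\varphi$.

\emph{Case 1: \textnormal{(a)} fails.} Take independent copies of $X$. Since $b_{rn}\ge r^\gamma b_n$ for every integer $r\ge1$, we have $\sum_n\PP\{|X|>Ab_n\}=\infty$ for all $A>0$. Hence $\limsup|X_n|/b_n=\infty$ almost surely, and so $\limsup|S_n|/b_n=\infty$.

\emph{Case 2: \textnormal{(a)} holds and \textnormal{(b)} fails.} We may assume that $0$ is a median of $X$. Indeed, the conclusion is unchanged if $X$ is replaced by $X-c$. Condition (a) is preserved because $b_{2n}-b_n\to\infty$. The failure of (b) is preserved because $\Lambda_X(b)\le|c|+\Lambda_{X-c}(b)$ and $\Lambda_{X-c}(b_n)\ge\Lambda_{X-c}(b_1)>0$.

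By \eqref{cond}, $\sum_{n\in\D}q_n=\infty$. Choose $\omega_n\ge1$ tending to infinity so slowly that $\sum_{n\in\D}q_n\omega_n^{-3}=\infty$, and let
\[
\D'=\{n\in\D:\ n\ge4,\ q_n\omega_n^{-3}\ge16\rho_n^2\}.
\]
By \eqref{froma}, the series still diverges over $\D'$. For $n\in\D'$ put
\[
R_n=\frac n4,\qquad w_n=\frac{\omega_nb_n}{\Lambda(b_n)},\qquad\theta_n=\frac{\delta}{384}\left(1\wedge\frac{q_n}{\omega_n^3}\right).
\]
Then $w_n\ge1$, $q_n\omega_n^{-3}=n\ell_nw_n^{-3}$ and $\sum_{n\in\D'}\theta_n=\infty$. For each $n\in\D'$, let $X_{n+1},\dots,X_{2n}$ be the variables of Lemma \ref{block} with these parameters, and write $\eta_n,s_n,h_n$ for the associated quantities. Make these constructions independent, and fill all other places with independent copies of $X$. The resulting variables are independent given $\mathcal G=\sigma(\eta_n,s_n:n\in\D')$.

We check \eqref{near}. By Lemma \ref{block}(iii), the $e_j$ sum to zero over each complete block $(n,2n]$. So $\sum_{j\le k}e_j$ vanishes unless $k\in(n,2n]$ for some $n\in\D'$, and in that case
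\[
\E\Bigg(\sum_{j\le k}e_j\Bigg)^2\le\frac{96\,\theta_nw_n^3}{n}\le\frac{\delta\ell_n}{4}\le\frac{\delta\ell_k}{4}.
\]
For a tested block $(m,k]$, it follows that $\E(\sum_{m<j\le k}e_j)^2\le\delta\ell_k\le\delta(k-m)$. Also $\E e_j^2\le\delta$ for all $j$. Now \eqref{near} follows from \eqref{condvar}, in which these two corrections have opposite signs.

Next we bound $h_n$ from below. For $n\in\D'$,
\[
\int_0^{b_n}\pi(t)^{2/3}I_{\{\pi(t)<(w_n/R_n)^3\}}\dd t
\le\left(\frac{w_n}{R_n}\right)^{1/2}\int_0^{b_n}\pi(t)^{1/2}\dd t
\le\frac{2w_n^{1/2}b_n\rho_n}{n}\le\frac{\Lambda(b_n)}2 .
\]
The last inequality is equivalent to $16\omega_n\rho_n^2\le n^2\Lambda(b_n)^3/b_n^3$. This holds because $16\omega_n\rho_n^2\le q_n$ and $\ell_n\le n$. Lemma \ref{block}(ii) therefore gives
\[
h_n\ge w_n\Lambda(b_n)/8=\omega_nb_n/8 .
\]

Let $V_n=S_{n+s_n+R_n}-S_{n+s_n}$. Split each summand of $V_n$ into its truncation at the levels $\pm b_n$ and a remainder. By Lemma \ref{block}(i) and (ii),
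\begin{align*}
\E\big(|V_n-\eta_nh_n|\ \big|\ \eta_n,s_n\big)
&\le\big[2R_n\,\E(|X|\wedge b_n)^2\big]^{1/2}+4R_n\int_{b_n}^\infty\pi(t)\dd t\\
&\le b_n\rho_n+n\int_{b_n}^\infty\pi(t)\dd t .
\end{align*}
Here we used Minkowski's inequality in the form $[\E(|X|\wedge b)^2]^{1/2}\le\int_0^b\pi^{1/2}$. The bound is $o(b_n)$ by \eqref{froma}. By Markov's inequality, for large $n\in\D'$ the event $\{|V_n|\ge(\omega_n/8-1)b_n\}$ has probability at least $\theta_n/2$. These events are independent, so almost surely infinitely many of them occur. Since $|V_n|\le2\max_{n<k\le2n}|S_k|$ and $b_{2n}\le2b_n$, we obtain $\limsup|S_k|/b_k=\infty$.

\emph{Case 3: \textnormal{(c)} fails.} Again assume that $0$ is a median of $X$. There are $c>0$ and an infinite set of indices $i\ge1$ for which $n_{i+1}-n_i\ge cb_{n_i}\ge2$. For these $i$, put $R_i=\lfloor cb_{n_i}/2\rfloor$ and let $\eta_i$ be independent symmetric signs. Let $\psi=I_{(0,1/2)}-I_{(1/2,1)}$, and let $Q$ be as in the proof of Lemma \ref{block}. Given the signs, take independent $U_j$ with density
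\[
1+\sqrt\delta\,\eta_i\psi\ \text{ if }j\in(n_i,n_i+R_i],\qquad
1-\sqrt\delta\,\eta_i\psi\ \text{ if }j\in(n_i+R_i,n_i+2R_i],
\]
and uniform otherwise. Set $X_j=Q(U_j)$, which has the law of $X$. Then $\sum_{j\le k}e_j=0$ for $k\in T$, and $\E e_j^2\le\delta$. So \eqref{near} follows from \eqref{condvar}.

Given $\eta_i$, the variables $X_j-\E X$ with $j\in(n_i,n_i+R_i]$ are independent and identically distributed. Their law is one of two fixed laws, and their mean is $\eta_i\sqrt\delta\,\E|X|\ne0$. By the weak law of large numbers, the independent events
\[
\big\{|S_{n_i+R_i}-S_{n_i}|\ge\tfrac12R_i\sqrt\delta\,\E|X|\big\}
\]
have probabilities tending to $1$. Hence infinitely many of them occur almost surely. Finally $R_i=O(n_i)$, so $b_{n_i+R_i}\le Cb_{n_i}\le CR_i$. Therefore $\limsup|S_k|/b_k>0$.
\end{proof}

\subsection{SLLN of Marcinkiewicz--Zygmund type}

We can now say exactly which of the classes $\mathcal V(T,\ell)$ obey \eqref{MZ} under the classical moment condition.

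\begin{corollary}\label{corMZ}
Let $1\le p<2$. Then \eqref{MZ} holds for every sequence in $\mathcal V(T,\ell)$ which is stochastically dominated by some $X\in\mathscr{L}_p$ if and only if $n_{i+1}-n_i=o(n_i^{1/p})$ and one of the following holds:

\medskip
\noindent\textnormal{(i)} $p<3/2$;

\medskip
\noindent\textnormal{(ii)} $p=3/2$ and $\displaystyle\sum_{k\ge n}\frac{\ell_k}{k^2}=O\left(\frac1{\log n}\right)$ as $n\to\infty$;

\medskip
\noindent\textnormal{(iii)} $p>3/2$ and $\displaystyle\sum_{n=1}^\infty\frac{\ell_n}{n^{3/p}}<\infty$.
\end{corollary}

\begin{proof}
Take $b_n=n^{1/p}$. Then (a) means $X\in\mathscr{L}_p$, and (c) is the stated condition on $T$. The sequences of Theorem \ref{nec} belong to $\mathcal V(T,\ell)$. By Theorems \ref{suff} and \ref{nec}, it remains to decide when (b) holds for all $X\in\mathscr{L}_p$.

Put $\beta=1/p-2/3$ and $\kappa_m=2^{-m}\ell_{2^m}\le1$. With the summable sequence $\{u_k\}$ of \eqref{tail},
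\[
q_{2^m}=\kappa_m2^{-3\beta m}\Lambda(2^{m/p})^3,\qquad
\Lambda(2^{m/p})\le2\sum_{k=-1}^{m-1}2^{\beta k}u_k^{2/3}.
\]

If $p<3/2$, then $\beta>0$ and $q_{2^m}\le8\big(\sum_{k<m}2^{-\beta(m-k)}u_k^{2/3}\big)^3$. This is summable by Young's convolution inequality, because $\sum u_k^2<\infty$.

If $p>3/2$, then $\beta<0$ and $\Lambda$ is bounded. For nondegenerate $X$ we also have $\Lambda(b_n)\ge\Lambda(1)>0$. So (b) is equivalent to the convergence of the series in (iii).

Let $p=3/2$, and put $\sigma_m=\sum_{j\ge m}\kappa_j$. The sum of $\ell_k/k^2$ over $2^j\le k<2^{j+1}$ lies between $\kappa_j/4$ and $2\kappa_{j+1}$. So the condition in (ii) says that $(m+1)\sigma_m$ is bounded.

Suppose that it is bounded. Put $a_m=u_{m-1}^{2/3}$, $A_m=a_0+\dots+a_m$ and $A_{-1}=0$. Then $\sum a_m^{3/2}<\infty$, and H\"older's inequality gives $A_m^3\le C(m+1)$. Hence
\[
\sum_{m\ge0}\kappa_mA_m^3=\sum_{m\ge0}\sigma_m(A_m^3-A_{m-1}^3)
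\le C\sum_{m\ge0}\frac{a_mA_m^2}{m+1}
\le C\sum_{m\ge0}a_m\left(\frac{A_m}{m+1}\right)^{1/2}.
\]
The last sum is finite by H\"older's inequality and the discrete Hardy inequality $\sum(A_m/(m+1))^{3/2}\le3^{3/2}\sum a_m^{3/2}$ \cite[Theorem 326]{HLP}. Since $q_{2^m}\le8\kappa_mA_m^3$, condition (b) holds.

Suppose that it is unbounded. Choose integers $m_i\ge1$ with $m_i\sigma_{m_i}\ge8^i$, and put
\[
y_k=\sum_{i\ge1}\frac{I_{\{k<m_i\}}}{2^im_i},\qquad k\ge0 .
\]
This sequence is nonincreasing and has sum $1$. Let $X$ be symmetric, with $\pi(t)=y_0$ on $[0,1)$ and $\pi(t)=2^{-k}y_k$ on $[2^{2k/3},2^{2(k+1)/3})$ for $k\ge0$. Then $X$ is nondegenerate and belongs to $\mathscr{L}_{3/2}$. For $m\ge m_i$,
\[
\Lambda(2^{2m/3})\ge\tfrac12\sum_{k<m_i}y_k^{2/3}\ge\tfrac12\,(4^{-i}m_i)^{1/3}.
\]
Hence $\sum_mq_{2^m}\ge4^{-i}m_i\sigma_{m_i}/8\ge2^i/8$ for every $i$, and (b) fails.
\end{proof}

\begin{remark}
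Let $T=\{0,1,2,\dots\}$ and $\ell_n=n^\vartheta$ with $0\le\vartheta\le1$. For $1\le p<2$, the condition of Corollary \ref{corMZ} becomes $p<3/(1+\vartheta)$. The case $\vartheta=0$ is the result of \cite{Lita} quoted in the Introduction.
\end{remark}

We end with the case of initial blocks.

\begin{corollary}\label{corinit}
\textnormal{(i)} Let $1\le p<3/2$, and let $\{X_n,\,n\ge1\}$ be stochastically dominated by $X\in\mathscr{L}_p$. If the blocks $(0,i^3]$, $i\ge1$, are $K$-admissible for some $K$, then \eqref{MZ} holds.

\smallskip
\noindent\textnormal{(ii)} For every nondegenerate $X\in\mathscr{L}_1$ and $0<\delta<1$, there is a sequence of random variables with the law of $X$ which satisfies \eqref{near} for $m=0$ and all $k$, and for which
\[
\limsup_{n\to\infty}\frac{|S_n|}{(n^2\log n)^{1/3}}=\infty\quad\text{almost surely}.
\]
In particular, \eqref{MZ} fails for this sequence for every $p\ge3/2$.

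\smallskip
\noindent\textnormal{(iii)} Let $X$ be nondegenerate with $\int_0^\infty\PP\{|X|>t\}^{2/3}\dd t<\infty$, and let $\{b_n\}$ satisfy \eqref{reg}. Consider the sequences stochastically dominated by $X$ whose initial blocks are all $K$-admissible for some $K$. All of them satisfy $S_n/b_n\to0$ almost surely if and only if $\sum_nn/b_n^3<\infty$.
\end{corollary}

\begin{proof}
Take $\ell_n=n$. Part (i) is Corollary \ref{corMZ} with $n_i=i^3$, since then $n_{i+1}-n_i=O(n_i^{2/3})$.

For the other parts take $n_i=i$, so that (c) holds. The constants $b_n=(n^2\log en)^{1/3}$ satisfy \eqref{reg}, and they violate (b) because $\Lambda(b_n)\ge\Lambda(1)>0$. So (ii) follows from Theorem \ref{nec}.

In (iii), $\Lambda(b_n)$ is bounded above and below, so (b) is equivalent to $\sum n/b_n^3<\infty$. It remains to see that this implies (a). It gives $n^2/b_n^3\le2\sum_{k\le n}k/b_k^3\le C$. Moreover $t\pi(t)^{2/3}\le\Lambda(t)\le C$, whence $t^{1/2}\pi(t)\le C\pi(t)^{2/3}$ and $X\in\mathscr{L}_{3/2}$. Thus (a) holds, and Theorems \ref{suff} and \ref{nec} apply.
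\end{proof}

\end{document}
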